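# Optimal exponentiation and generation of the fidelity kernel matrix without inverse queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-class support vector machine of Liu and Rebentrost exponentiates and inverts the normalised matrix $\mathcal K$ of fidelities between $M$ training states of dimension $d$. It only runs the circuits that prepare these states forwards. We determine the cost of its subroutines in this model, for large $M$ and small error. For pure states and $t\ge1$, we implement $e^{-i\mathcal Kt}$ to error $\epsilon$ from $O((M+t)t/\epsilon)$ copies. This is optimal in all three parameters for copies when $d\ge4$, and for arbitrary forward queries when the states have at least $8\log_2(Mt/\epsilon)$ qubits. At fixed error and regularisation, the solution state of the machine takes $\Theta(M)$ forward queries, even for qubit data. The proposed logarithmic dependence on $M$ is therefore unattainable for these steps without further access. Generating $\mathcal K$ as a density matrix, to fixed error, takes $\Theta(M\min\{M,d\})$ forward queries. For mixed states with the superfidelity kernel and $d\le M$ it takes $\Theta(Md)$.

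## I. Introduction

Many quantum machine learning algorithms store a kernel matrix as a density matrix, turn copies of it into a Hamiltonian evolution, and then apply quantum matrix inversion [2–4]. For the linear kernel this is very economical. One coherent call to the data gives one copy of the kernel matrix, and $O(t^2/\epsilon)$ copies give evolution for time $t$ with error $\epsilon$. The latter cost is optimal for general density matrices [5].

When the data are quantum states, the kernel should ignore their global phases. Liu and Rebentrost [1] therefore built their one-class support vector machine (SVM) on the fidelity $|\langle\psi_i|\psi_j\rangle|^2$. They proposed to exponentiate it through a Hadamard product of two linear kernels, with resources logarithmic in the number $M$ of training states. For mixed states, they asked whether the kernel density matrix can be generated efficiently under minimal assumptions. Their algorithms never invert a state preparation circuit. This suits anomaly detection, where the circuit may be an uncharacterised device under test.

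In this paper we find the cost of these steps when inverses are unavailable. Our main result is that exponentiating the fidelity kernel costs

$$
\Theta\!\left(\frac{Mt+t^2}{\epsilon}\right)
$$

forward queries, provided the dimension is at least a fixed polynomial in $Mt/\epsilon$. The usual method, which consumes fresh copies in every short time step, gives $O(Mt^2/\epsilon)$. We improve on it by keeping the same copies for the whole evolution. We also find the optimal cost, at fixed small error, of preparing the SVM solution state and the kernel density matrix. Both costs are at least linear in $M$. In particular, the mixed state question has a negative answer for copies and forward queries.

Inverse and conjugate queries are known to add power [7,8], and in large dimension forward state preparation queries can be traded for copies [9,10]. Our lower bounds use the random diagonal phases of Tang and Wright [7]. They also draw on the difficulty of complex conjugation, known for pure states [11,12] and recently quantified for mixed states, where rank $r$ in dimension $D$ requires of order $rD$ copies [13]. We show that a conjugation problem whose size grows with $M$ is contained in the fidelity kernel. It remains hard when the training circuits are queried adaptively and in superposition.

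Section II recalls the SVM and fixes the access model. We treat pure states in Section III and mixed states in Section IV, and discuss the results in Section V. The longer derivations are in the appendices.

## II. One-class SVM for quantum data

### A. Kernel matrix

For training states $|\psi_1\rangle,\dots,|\psi_M\rangle\in\mathbb C^d$, let

$$
K_{ij}=|\langle\psi_i|\psi_j\rangle|^2,\qquad \mathcal K=K/M .
$$

Then $\mathcal K$ is a density matrix on an $M$-dimensional label register. The algorithm of [1] uses $e^{-i\mathcal Kt}$ to prepare the solution state

$$
|\alpha\rangle\propto(\mathcal K+P_T)^{-1}\sum_i|i\rangle ,
$$

where $0<P_T\le1$ is the regularisation parameter.

The exponentiation step in [1] takes copies of the linear kernel $\mathcal K_0=[\langle\psi_i|\psi_j\rangle]/M$ and has the entrywise product $\mathcal K_0^T*\mathcal K_0$ as its generator. This product is $K/M^2=\mathcal K/M$. With the factor $M$ restored, the error estimate given there yields $O(M^2t^2/\epsilon)$ copies. Our question is how much of this dependence on $M$ is necessary.

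### B. Access to the training states

As in [1], we are given $U_C=\sum_i|i\rangle\langle i|\otimes U_i$, where $U_i|0\rangle=|\psi_i\rangle$. A *forward query* is one use of $U_C$, possibly controlled, on any input. Operations that do not depend on the data are free. An algorithm makes at most $T$ queries and must work for all $U_1,\dots,U_M\in U(d)$.

We say that an algorithm *uses only copies* if the data register is in $|0\rangle$ before every query. This includes adaptively chosen copies of the $|\psi_i\rangle$, and copies of $M^{-1/2}\sum_i|i\rangle|\psi_i\rangle$.

Errors are measured by half the trace norm for states and half the diamond norm for channels. Throughout, $M\ge M_0$, $d\ge2$ and $0<\epsilon\le\epsilon_0$, for suitable absolute constants $M_0$ and $\epsilon_0$.

## III. Pure state kernel

### A. Exponentiating the kernel matrix

**Theorem 1.** *Let $t\ge1$. In every dimension, $O((M+t)t/\epsilon)$ copies of pure training states suffice to implement $e^{-i\mathcal Kt}$ to error $\epsilon$. Conversely, $\Omega((M+t)t/\epsilon)$ queries are necessary*

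1. *for algorithms that use only copies, if $d\ge4$;*
2. *for all forward algorithms, if $d\ge(Mt/\epsilon)^8$.*

*The lower bounds hold even when $\mathcal K$ has rank at most ten.*

#### 1. Algorithm

Prepare $n$ copies of every training state, and call the $l$th copy of $|\psi_i\rangle$ register $(i,l)$. Evolve the label register and the copies together for time $t$ under

$$
\hat H=\frac1{Mn^2}\sum_{i,j=1}^M|i\rangle\langle j|\otimes\sum_{l,l'=1}^n \mathrm{SWAP}_{(i,l),(j,l')}, \tag{1}
$$

and then discard the copies. Here the swap of a register with itself is the identity. The Hamiltonian is independent of the data, and its expectation in the copies is $\mathcal K$.

Appendix A shows that for $n\ge t$ the error is

$$
O\!\left(\frac{t+t^2/M}{n}\right). \tag{2}
$$

The total number of copies is $Mn$, so this gives the upper bound in Theorem 1. The same estimate holds for controlled evolution and for the opposite sign of time.

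The reason for the gain is that the fluctuations of a fixed set of copies are static. They cannot efficiently drive transitions between well separated eigenvalues of $\mathcal K$. Since $\operatorname{tr}\mathcal K=1$, only a few eigenvalues can lie close to any large one.

#### 2. Lower bound

After measurements are deferred, the output of a forward algorithm is a vector whose entries are polynomials in the entries of the $U_i$. No complex conjugates occur.

In Appendix C we encode an unknown unit vector $v$ of dimension $\Theta(M)$ in the training states, using amplitudes of order $t^{-1/2}$. Evolution under $\mathcal K$ for time $O(t)$ then maps a known state exactly to $\bar v$, up to sign. Each copy raises the mean degree of the output in $v$ by only $O(1/t)$. Approximating $\bar v$ with infidelity $\epsilon$ requires mean degree $\Omega(M/\epsilon)$, which gives the term $Mt/\epsilon$. The term $t^2/\epsilon$ follows by adapting the discrimination argument of [5].

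### B. Preparing the solution state

One might hope to reach $|\alpha\rangle$ without exponentiating $\mathcal K$. This cannot remove the factor $M$.

**Theorem 2.** *For fixed $P_T\in(0,1]$ and fixed $\epsilon\le\epsilon_0$, preparing $|\alpha\rangle$ takes $\Theta(M)$ forward queries. The lower bound holds already for qubit data.*

For the upper bound, $\mathcal K+P_T$ has bounded condition number. Matrix inversion [4] therefore needs a bounded number of controlled evolutions of bounded duration, and Section III A supplies them.

For the lower bound let $m=\lfloor M/6\rfloor$, and choose independent uniform phases $z_1,\dots,z_m$. Take the $3m$ training states

$$
\frac{|0\rangle+e^{i\theta}|1\rangle}{\sqrt2},\qquad e^{i\theta}=\omega z_j,\quad \omega^3=1,
$$

each prepared by a Hadamard gate followed by $\operatorname{diag}(1,\omega z_j)$. The remaining states have $\theta=0$ and form a fraction $q\in[1/2,3/4]$ of the data.

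The kernel is $[1+\cos(\theta-\theta')]/2$. For every $z$, the training averages of $\cos\theta$ and $\cos^2\theta$ are $q$ and $(1+q)/2$. Those of $\sin\theta$ and $\sin\theta\cos\theta$ vanish. Substitution into the linear system gives

$$
\alpha(\theta)\propto1-h\cos\theta,\qquad h=\frac{2q}{1+q+4P_T}\in[1/6,1].
$$

Let $w$ be the unit vector with entries $\overline{\omega z_j}/\sqrt{3m}$ on the first $3m$ labels. Then

$$
|\langle w|\alpha\rangle|^2\ge\frac{3mh^2/4}{4M}\ge\frac1{2304}.
$$

Let $b_{j,\omega}$ be the components of the algorithm's purified output on these labels, and put $b_j=3^{-1/2}\sum_\omega\omega b_{j,\omega}$. By Lemma 2 in Appendix B, the average probability of finding $w$ is

$$
\frac1m\,\mathbb E\Big\|\sum_jz_jb_j\Big\|^2\le\frac{T+1}{m}.
$$

Hence $T+1\ge m(1/2304-\epsilon)$.

### C. Generating the kernel matrix

**Theorem 3.** *For pure training states and fixed $\epsilon\le\epsilon_0$, generating one copy of $\mathcal K$ takes $\Theta(M\min\{M,d\})$ forward queries. The upper bound uses only copies.*

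The lower bound is proved in Appendix D. An upper bound of $Md$ coherent queries already follows from unitary conjugation [14] applied to $U_C$. Section IV obtains $O(Md)$ from copies, so it remains to reduce the case $d>M$ to $d=M$.

Apply the Schur transform to all the copies together and measure the Young diagram. It has at most $M$ rows, because the training states span at most $M$ dimensions. Replace the $U(d)$ representation register by the maximally mixed state of the corresponding $U(M)$ representation, and undo the Schur transform in dimension $M$. By Schur–Weyl duality, this embeds the span of the data in $\mathbb C^M$ and applies one common Haar random unitary to all copies. The matrix $\mathcal K$ is unchanged.

## IV. Mixed state kernel

For mixed states, [1] uses the superfidelity [15],

$$
K_{ij}=\operatorname{tr}(\rho_i\rho_j)+\sqrt{1-p_i}\sqrt{1-p_j},\qquad p_i=\operatorname{tr}\rho_i^2 .
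$$

**Theorem 4.** *For fixed $\epsilon\le\epsilon_0$, the superfidelity matrix $K/M$ can be generated from $O(Md)$ copies of the training states. If $d\le M$, this is optimal even with forward queries to circuits preparing purifications.*

The lower bound is Theorem 3, since pure states are a special case.

For the algorithm, let $B_1,\dots,B_{d^2}$ be an orthonormal basis of Hermitian matrices, and put $|\phi_i\rangle=\sum_\mu\operatorname{tr}(\rho_iB_\mu)|\mu\rangle$. Add a basis vector $|\perp\rangle$, and couple this feature register to a copy of $\rho_i$ through

$$
G=\sum_\mu\big(|\mu\rangle\langle\perp|+|\perp\rangle\langle\mu|\big)\otimes B_\mu .
$$

Since $\sum_\mu B_\mu^2=d$, we have $\|G\|=\sqrt d$. The expectation of $G$ in the copy is $|\phi_i\rangle\langle\perp|+|\perp\rangle\langle\phi_i|$. In time $\tau_i=\arcsin(\sqrt{p_i})/\sqrt{p_i}\le\pi/2$, this averaged Hamiltonian maps $|\perp\rangle$ to

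$$
\sqrt{1-p_i}\,|\perp\rangle-i|\phi_i\rangle . \tag{3}
$$

The vectors (3) have Gram matrix $K$.

Start from $M^{-1/2}\sum_i|i\rangle|\perp\rangle$. In each of $n$ steps, take a fresh copy of every training state and evolve for time $1/n$ under $\sum_i\tau_i|i\rangle\langle i|\otimes G_i$, where $G_i$ uses the copy of $\rho_i$. As in [3,6], a second-order Taylor expansion shows that each step differs from the averaged evolution by $O(d/n^2)$. Discarding the feature register therefore leaves $K/M$ to error $O(d/n)$.

Finally, replace the unknown $\tau_i$ by estimates $\hat\tau_i$ obtained from swap tests. This changes the ideal purified state by at most $(M^{-1}\sum_i|\hat\tau_i-\tau_i|^2)^{1/2}$. The function $\arcsin(\sqrt p)/\sqrt p$ is uniformly continuous on $[0,1]$. A number of swap tests per state depending only on $\epsilon$ thus makes the expected change at most $\epsilon/2$. Taking $n=O(d/\epsilon)$ completes the proof.

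## V. Discussion

With forward queries, the coherent subroutines of the fidelity kernel SVM cost at least a constant per training state, even when the kernel has low rank. At the same time they are cheaper than the obvious methods suggest. The cost of exponentiation is only linear in $t$ for $t\le M$. The superfidelity matrix needs $O(d)$ copies per state, whereas tomography needs of order $d^2$.

Inverse queries change the picture. Given a label $j$, prepare a second label $i$ in uniform superposition. Prepare the two training states, swap them, undo both preparations and swap the labels. This block-encodes $\mathcal K$ with four queries, so $O(t+\log(1/\epsilon))$ queries implement $e^{-i\mathcal Kt}$ [16]. Thus access to $U_C^\dagger$ is enough to repair the exponentiation step of [1].

Our lower bounds concern the evolution, the solution state and the kernel state. They do not apply to methods that estimate only the final proximity measure, for instance from a subsample. We have not determined the cost of exponentiation with general forward queries in small dimension, or the cost of generating the mixed state kernel when $d\gg M$.

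## Appendix A: Error of the swap Hamiltonian

We first need a perturbation bound for Hamiltonians of Gram form.

**Lemma 1.** *Let $X,E$ be matrices of the same shape. Put*

$$
V_1(s)=e^{isX^\dagger X}(E^\dagger X+X^\dagger E)e^{-isX^\dagger X},\qquad
\beta_0=\sqrt t\,\|E\|+t\|XE^\dagger\| .
$$

*Then, with absolute constants, for $0\le t'\le t$,*

$$
\Big\|\int_0^{t'}V_1(s)\,ds\Big\|=O(\beta_0),\qquad
\Big\|\int_0^{t'}\!\!\int_0^sV_1(s)V_1(s')\,ds'ds\Big\|=O(\beta_0^2).
$$

The point is that $XE^\dagger$ can be much smaller than $X^\dagger E$.

*Proof.* Since $\beta_0$ increases with $t$, we may take $t'=t$. Rescaling $X$ and $E$ by $\sqrt t$, we may take $t=1$. For real $u$ let

$$
X_u=X+uE,\qquad \Sigma_u=X_uX_u^\dagger,\qquad J_u=X_u(1+X_u^\dagger X_u)^{-1/2}.
$$

The singular value decomposition gives

$$
e^{-iX_u^\dagger X_u}=1+J_u^\dagger f(\Sigma_u)J_u,\qquad
f(\lambda)=e^{-i\lambda}-1-i\int_0^1e^{-is\lambda}ds . \tag{A1}
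$$

At $u=0$ we have $\|\Sigma'\|\le2\beta_0$ and $\|\Sigma''\|\le2\beta_0^2$. By Duhamel's formula, the $j$th derivative of $f(\Sigma_u)$ is $O(\beta_0^j)$ for $j=0,1,2$.

The contraction $J_u$ is an off-diagonal block of the function

$$
\frac{x}{\sqrt{1+x^2}}=\frac2\pi\int_0^\infty\operatorname{Re}\frac{1}{x+i\sqrt{1+y^2}}\,dy
$$

applied to $\begin{pmatrix}0&X_u^\dagger\\X_u&0\end{pmatrix}$. The $j$th derivative of the resolvent has norm at most $j!\,\|E\|^j(1+y^2)^{-(j+1)/2}$, which is integrable for $j=1,2$. So the $j$th derivative of $J_u$ is also $O(\beta_0^j)$.

By the product rule, the coefficients of $u$ and $u^2$ in (A1) are $O(\beta_0)$ and $O(\beta_0^2)$. Now compare with the Dyson series. Up to a unitary factor, these coefficients are the two integrals in the lemma, except that the second also contains a term of norm at most $\|E^\dagger E\|\le\beta_0^2$. ∎

To prove (2), we pass from $\mathcal K$ to $\hat H$ by introducing one round of copies at a time, in the manner of Lindeberg's replacement method.

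**Intermediate Hamiltonians.** Swaps keep each copy inside the span of the training states. We may therefore take each copy to have dimension $r\le M$. An orthonormal Hermitian basis $B_\mu$ on this space satisfies

$$
\sum_\mu B_\mu\otimes B_\mu=\mathrm{SWAP},\qquad \sum_\mu B_\mu AB_\mu=\operatorname{tr}(A)\,\mathbf 1 . \tag{A2}
$$

Set $\eta=1/(n\sqrt M)$ and $\phi_{i\mu}=\langle\psi_i|B_\mu|\psi_i\rangle$. For $0\le k\le n$ define

$$
X_k=\eta\sum_{i,\mu}|\mu\rangle\langle i|\otimes\Big(\sum_{l\le k}B_\mu^{(i,l)}+(n-k)\phi_{i\mu}\Big),
\qquad H_k=X_k^\dagger X_k-\eta^2k(r-1).
$$

Then $H_0=\mathcal K$ and $H_n=\hat H$.

When these products are expanded, each sum over $\mu$ is a swap, a projector $|\psi_j\rangle\langle\psi_j|$ on one copy, or a number $K_{ij}$. All of these have norm at most one. The only exception is $\sum_\mu B_\mu^2=r$ on a single copy.

Fix $k<n$, and write $X=X_k$ and $P_i=|i\rangle\langle i|$. Then

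$$
\|XP_i\|^2\le\eta^2(n^2+nr)\le1/M+1/n. \tag{A3}
$$

We have $X_{k+1}=X+Y$, where

$$
Y=\eta\sum_{i,\mu}|\mu\rangle\langle i|\otimes\big(B_\mu^{(i,k+1)}-\phi_{i\mu}\big).
$$

Consequently

$$
V:=H_{k+1}-H_k=Y^\dagger X+X^\dagger Y+Z,\qquad Z=Y^\dagger Y-\eta^2(r-1).
$$

View these as $M\times M$ block matrices. The blocks of $X^\dagger Y$ have norm at most $2n\eta^2$, and those of $Z$ have norm at most $4\eta^2$. Therefore, using $n\ge t\ge1$,

$$
\|X^\dagger Y\|\le\frac2n,\qquad \|X^\dagger YP_i\|\le2\eta,\qquad \|Z\|\le\frac4{n^2},\qquad t\|V\|\le8 . \tag{A4}
$$

**Action on the new copies.** Let $\Pi$ project the $M$ copies of round $k+1$ onto their initial product state. It commutes with $X$ and $H_k$. Taking expectations gives $\Pi Y\Pi=0$ and $\Pi V\Pi=0$.

Let $\mathcal S_i$ be the subspace in which the $i$th new copy is orthogonal to $|\psi_i\rangle$ and all other new copies are in their initial states. These subspaces are mutually orthogonal, and $X$ and $X^\dagger$ preserve them. Both $YP_i\Pi$ and $P_iY^\dagger\Pi$ have range in $\mathcal S_i$.

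It follows from (A4) that, for every vector $v$,

$$
\|X^\dagger Y\Pi v\|^2=\sum_i\|X^\dagger YP_i\Pi v\|^2\le4\eta^2\|v\|^2 . \tag{A5}
$$

By the second identity in (A2), $P_iY^\dagger\Pi YP_i$ is $\eta^2$ times a projector. Thus $\|P_iY^\dagger\Pi\|\le\eta$. Put $E=\Pi Y$. Orthogonality of the $\mathcal S_i$ and (A3) give

$$
\|E\|^2\le M\eta^2=\frac1{n^2},\qquad \|XE^\dagger\|^2\le\frac{1/M+1/n}{n^2}.
$$

With

$$
\beta=\frac{\sqrt{t+t^2/M}}{n},
$$

Lemma 1 therefore applies with $\beta_0\le2\beta$. For $V_1=E^\dagger X+X^\dagger E$, (A4) and (A5) give

$$
V\Pi=V_1\Pi+R,\qquad R=(X^\dagger Y+Z)\Pi,\qquad t\|R\|\le6\beta . \tag{A6}
$$

**Error of one round.** Work in the interaction picture of $H_k$. Lemma 1 and (A6) show that the integral of $V(s)\Pi$ over any subinterval of $[0,t]$ is $O(\beta)$. They also show that

$$
\Big\|\int_0^t\!\!\int_0^s\Pi V(s)V(s')\Pi\,ds'ds\Big\|=O(\beta^2). \tag{A7}
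$$

Here the mixed terms containing $V_1$ and $R$ are bounded by integrating over the time variable of $V_1$ first.

Expand $D=e^{itH_k}e^{-itH_{k+1}}$ in its Dyson series. In the term of order $j\ge1$ of $D\Pi$, integrate over the earliest time first. This bounds the term by $O(\beta)\,8^{j-1}/(j-1)!$.

In $\Pi D\Pi$, the first-order term vanishes and the second is bounded by (A7). For $j\ge3$, integrate over the earliest and latest times first. This gives $O(\beta^2)\,8^{j-2}/(j-2)!$. Summing the series,

$$
\|(1-\Pi)D\Pi\|=O(\beta),\qquad \|\Pi D\Pi-\Pi\|=O(\beta^2). \tag{A8}
$$

Tracing out the new copies removes the cross terms between $\Pi$ and $1-\Pi$. So appending these copies, applying $D$ and discarding them is within $O(\beta^2)$ of the identity channel. The channels generated by $H_k$ and $H_{k+1}$ thus differ by $O(\beta^2)$, and summing over the $n$ rounds gives (2).

The argument does not depend on the sign of time. The bounds (A8) are also unchanged when $D$ is controlled.

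## Appendix B: Polynomials without complex conjugates

The polynomials below have coefficients in a Hilbert space and contain no conjugated variables.

**Lemma 2.** *Let $z_1,\dots,z_L$ be independent uniform phases, and let $b_l(z)$ be polynomials of degree at most $T$. Suppose that the Gram matrix of any $T+1$ or fewer of the fixed vectors $w_1,\dots,w_L$ has norm at most $\Lambda$. Then*

$$
\mathbb E\Big\|\sum_l w_l\otimes z_lb_l\Big\|^2\le\Lambda\sum_l\mathbb E\|b_l\|^2 .
$$

*For unit vectors $w_l$, one may take $\Lambda=T+1$.*

*Proof.* Write $b_l=\sum_\kappa b_{l,\kappa}z^\kappa$, and let $e_l$ be the $l$th unit multi-index. The coefficient of $z^\kappa$ in the sum is $\sum_{l:\kappa_l>0}w_l\otimes b_{l,\kappa-e_l}$. It vanishes unless $\kappa$ has degree at most $T+1$, in which case it has at most $T+1$ terms. Its squared norm is thus at most $\Lambda\sum_{l:\kappa_l>0}\|b_{l,\kappa-e_l}\|^2$. Sum over $\kappa$ using Parseval's identity. ∎

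The next lemma is a version of the pure state transposition bound [11,12] for a product of spheres.

**Lemma 3.** *Let $(x_i,y_i)$, $1\le i\le m$, be independent uniform unit vectors in $\mathbb C^2$, and put $\zeta=(x_1,y_1,\dots,x_m,y_m)$. If $b_1,\dots,b_{2m}$ are homogeneous polynomials of degree $N$ in $\zeta$, then*

$$
\frac1m\,\mathbb E\Big\|\sum_l\zeta_lb_l\Big\|^2\le\frac{N+1}{m+N+1}\sum_l\mathbb E\|b_l\|^2 .
$$

*Proof.* Distinct monomials are orthogonal, and $\mathbb E|x^py^q|^2=p!\,q!/(p+q+1)!$. Let $\kappa$ be a multi-index of degree $N+1$, with degree $n_i$ in the $i$th pair. If $l$ belongs to that pair, multiplication by $\zeta_l$ takes the normalised monomial of index $\kappa-e_l$ to $\sqrt{\kappa_l/(n_i+1)}$ times that of index $\kappa$.

Apply Cauchy–Schwarz to each coefficient of $\sum_l\zeta_lb_l$. By concavity, the resulting factor is

$$
\sum_{i=1}^m\frac{n_i}{n_i+1}\le\frac{m(N+1)}{m+N+1}.
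$$

Summing over $\kappa$ proves the claim. ∎

## Appendix C: Lower bound for exponentiation

Suppose that a $T$-query algorithm implements $e^{-i\mathcal Kt}$ to error $\epsilon\le10^{-3}$, with $M\ge15$. We may assume $T\le(M+t)t/\epsilon$. We will repeat the algorithm at most $1/\epsilon$ times, so the total number of queries satisfies $T'\le(Mt/\epsilon)^2$.

**Removing the other columns of $U_i$.** All our training states lie in $S=\operatorname{span}\{|0\rangle,\dots,|3\rangle\}$. Choose unitaries $Q_i$ with $Q_i|0\rangle=|\psi_i\rangle$ that act as the identity on $S^\perp$. Set

$$
U_i=Q_iW,\qquad W=1\oplus F\operatorname{diag}(z_1,\dots,z_{d-1}),
$$

where $F$ is the Fourier matrix and the $z_l$ are independent uniform phases. Let $P$ project onto $\operatorname{span}\{|1\rangle,|2\rangle,|3\rangle\}$, and define the contractions

$$
\tilde U_i=Q_i(1-P)W=|\psi_i\rangle\langle0|+\Pi_{S^\perp}W . \tag{C1}
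$$

Let $b$ be the purified output, and let $\tilde b$ be the vector obtained by using (C1) in every query.

For fixed training states, the true state $\varphi$ before query $k$ has degree at most $k-1$ in $z$. Applying Lemma 2 to three rows of $F$ gives $\mathbb E_z\|PW\varphi\|^2\le3k/(d-1)$. Replacing the queries one at a time, starting from the last, we obtain

$$
\big(\mathbb E_z\|b-\tilde b\|^2\big)^{1/2}\le\sqrt{\frac{3T'^3}{d-1}}\le\epsilon \tag{C2}
$$

when $d\ge(Mt/\epsilon)^8$. If the algorithm uses only copies, then $b=\tilde b$ for every $d\ge4$. So (C2) holds in both cases of Theorem 1.

**The term $Mt/\epsilon$.** Let $m=\lfloor M/15\rfloor\ge M/30$, and draw $\zeta$ as in Lemma 3. List $3m$ pairs $(g_j,g'_j)$: first $(x_i,y_i)$ and $(y_i,x_i)$ for each $i$, and then $m$ repetitions of $(1,0)$. For $c,s>0$ with $c^2+s^2=1$, take

$$
|\psi_{j,\omega}\rangle=c|0\rangle+s\big(\omega g_j|1\rangle+\omega^3g'_j|2\rangle\big),\qquad \omega^5=1 .
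$$

Any remaining training states equal $|3\rangle$.

We have $K=\sum_{p,q}|k_{pq}\rangle\langle k_{pq}|$, where the entries of $k_{pq}$ are $\overline{\langle p|\psi\rangle}\langle q|\psi\rangle$ as $\psi$ runs through the data. Among the differences of $0,1,3$ modulo five, $-1$ occurs only once. Thus only $k_{10}=(cs\,\bar\omega\bar g_j)_{j,\omega}$ has a component in the subspace of vectors $(\bar\omega a_j)_{j,\omega}$, and it lies entirely in that subspace.

The subspace is therefore invariant. Identifying it with $\mathbb C^{3m}$, the restriction of $\mathcal K$ is

$$
\frac{10mc^2s^2}{M}\,|w\rangle\langle w|,\qquad w=\frac{\bar v+u}{\sqrt2}.
$$

Here $v=\zeta/\sqrt m$, and $u$ is the uniform unit vector on the last $m$ coordinates.

Repeat the algorithm $38$ times. Since $38>12\pi$, we can choose $s^2\le1/2$ such that $38t\cdot10mc^2s^2/M=\pi$. This choice satisfies

$$
T's^2\le6\pi T/t . \tag{C3}
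$$

The exact evolution maps $u$ to $-\bar v$. On input $u$, the repeated algorithm therefore has fidelity at least $1-38\epsilon$ with $\bar v$. By (C2),

$$
\mathbb E\,\|\langle\bar v|\tilde b\rangle\|^2\ge1-40\epsilon, \tag{C4}
$$

where the bra acts on the output register.

Now fix $z$. Decompose any intermediate vector into homogeneous parts in $\zeta$, as $\varphi=\sum_N\varphi_N$. These parts are orthogonal on average over $\zeta$. Call $\sum_NN\,\mathbb E\|\varphi_N\|^2$ the mean degree. Data-independent gates do not change it.

A modified query has the form $A+B$, where $A$ is independent of $\zeta$ and $B$ is linear in $\zeta$. By (C1), their ranges lie in fixed orthogonal subspaces. Moreover $A^\dagger A+B^\dagger B\le1$ and $B^\dagger B\le s^2$. After the query, the mean degree is

$$
\sum_N\Big(N\,\mathbb E\|A\varphi_N\|^2+(N+1)\,\mathbb E\|B\varphi_N\|^2\Big),
$$

so it has grown by at most $s^2$. Hence $\tilde b$ has norm at most one and mean degree at most $T's^2$.

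Apply Lemma 3 to each homogeneous part of $\tilde b$. Assign any missing weight to degree zero and use Jensen's inequality. This gives

$$
\mathbb E\,\|\langle\bar v|\tilde b\rangle\|^2\le1-\frac{m}{m+1+T's^2}.
$$

Together with (C3) and (C4), we conclude that

$$
T\ge\frac{mt}{6\pi}\Big(\frac1{40\epsilon}-2\Big)=\Omega(Mt/\epsilon).
$$

**The term $t^2/\epsilon$.** Now let $m=\lfloor M/2\rfloor$. Take $m$ states $|0\rangle$, another $m$ states $\cos\theta|0\rangle+\sin\theta|1\rangle$, and one state $|3\rangle$ if $M$ is odd. On the span of the uniform superpositions over the two groups,

$$
\mathcal K=\frac mM\big(1+\cos^2\theta\,\sigma_x\big).
$$

Repeat the algorithm $\ell=\lfloor1/(4\epsilon)\rfloor$ times, starting from the first of these superpositions. Compare $\theta=\pi/4$ with $\theta=\pi/4+\Delta$, where $\sin2\Delta=\pi M/(m\ell t)$, so that $\Delta=O(1/(\ell t))$. The two exact outputs are orthogonal. The actual outputs then have trace distance at least $1/2$, and so $\|b-b'\|\ge1/2$.

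For any vectors $a,a'$, and unit vectors with $\langle\psi|\psi'\rangle=\cos\Delta$,

$$
\|\psi\otimes a-\psi'\otimes a'\|^2=\|a-a'\|^2+2(1-\cos\Delta)\operatorname{Re}\langle a|a'\rangle .
$$

Each query (C1) therefore increases the squared distance between the two runs by at most $\Delta^2$. By (C2), $\sqrt{\ell T}\,\Delta\ge1/2-2\epsilon$, which gives $T=\Omega(t^2/\epsilon)$.

Both families have kernel rank at most ten. Taking the larger of the two bounds completes the proof of Theorem 1.

## Appendix D: Lower bound for generating the kernel matrix

Let $m=\lfloor M/3\rfloor$, and let $r\le\min\{m,d-1\}$ be chosen below. Take independent Haar unitaries $W_1,\dots,W_m$ on $\operatorname{span}\{|1\rangle,\dots,|r\rangle\}$, and $mr$ independent uniform phases $z_{il}$. Define

$$
w_{il}=W_i|l\rangle,\qquad v_i=\frac1{\sqrt r}\sum_lz_{il}w_{il},\qquad
|\psi_{i,\omega}\rangle=\frac{|0\rangle+\omega v_i}{\sqrt2},\quad\omega^3=1 .
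$$

Any remaining states equal $|0\rangle$. We prepare $|\psi_{i,\omega}\rangle$ by a fixed unitary followed by $1\oplus\omega W_i\operatorname{diag}(z_{i1},\dots,z_{ir})\oplus\mathbf 1$. For fixed $W_i$, the output is then a polynomial of degree at most $T$ in $z$.

**A test for the output.** Let $\Gamma_{ij}=\langle v_i|v_j\rangle$. The kernel entries are $|1+\bar\omega\omega'\Gamma_{ij}|^2/4$. On the subspace of vectors $(\bar\omega a_i)_{i,\omega}$, the matrix $\mathcal K$ therefore equals $3\Gamma/(4M)$.

Regard $\Gamma$ as an observable supported on this subspace. It has trace $m$ and rank at most $r$, so $\operatorname{tr}\Gamma^2\ge m^2/r$. A state $\sigma$ within $\epsilon$ of $\mathcal K$ must thus satisfy

$$
\operatorname{tr}(\Gamma\sigma)\ge\frac m{8r}-\epsilon\|\Gamma\| . \tag{D1}
$$

Let $b_i$ be the components of the purified output in this subspace. Let $\Lambda_k$ be the largest norm of a Gram matrix of $k$ of the vectors $w_{il}$. We may assume $T+1\le mr$, since otherwise the desired bound already holds. Lemma 2 gives

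$$
\mathbb E_z\operatorname{tr}(\Gamma\sigma)=\frac1r\,\mathbb E_z\Big\|\sum_{i,l}w_{il}\otimes z_{il}b_i\Big\|^2\le\Lambda_{T+1}. \tag{D2}
$$

**Random matrix estimates.** For an absolute constant $C\ge1$,

$$
\mathbb E\,\Lambda_k\le C\Big(1+\frac kr\ln\frac{emr}{k}\Big),\qquad \mathbb E\|\Gamma\|\le\frac{Cm}{r}. \tag{D3}
$$

This is the standard net argument [17]. The quantity $\sqrt{\Lambda_k}$ is the maximum of $\xi=\operatorname{Re}\sum_i\langle y|W_ia_i\rangle$ over unit vectors $y\in\mathbb C^r$ and unit vectors $a=(a_1,\dots,a_m)\in\mathbb C^{mr}$ with at most $k$ nonzero entries.

For fixed $y$ and $a$, the summands are independent, and the $i$th is $\|a_i\|$ times a coordinate of a uniform point on $S^{2r-1}$. Hence $\mathbb E\,e^{\lambda\xi}\le e^{\lambda^2/(4r)}$. Restricting $y$, and $a$ on each support, to $1/4$-nets loses at most a factor of two and leaves at most

$$
L=9^{2r+2k}\binom{mr}{k}
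$$

choices. A union bound gives $\mathbb E\max\xi^2=O(r^{-1}\ln L)$, which is the first estimate. The $v_i$ are independent uniform unit vectors, so the same argument with $L=9^{2r+2m}$ gives the second.

**Conclusion.** Average (D1) and (D2), and put $\kappa=(T+1)/(mr)$. By (D3),

$$
\frac18-C\epsilon\le C\Big(\frac rm+\kappa\ln\frac e\kappa\Big).
$$

Take $\epsilon_0\le1/(16C)$ and $r=\min\{d-1,\lfloor m/(32C)\rfloor\}$, which is positive for large $M_0$. Then $\kappa\ln(e/\kappa)\ge1/(32C)$, so $\kappa$ is bounded below by a positive constant. Thus $T=\Omega(mr)=\Omega(M\min\{M,d\})$.
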